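\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\cxi}{\bar{\bm{\xi}}}
\newcommand{\beps}{\bm{\epsilon}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\vol}{vol}

\title{A Short Proof of Local Linearity and Low-Rankness\\ of the Posterior Mean in Diffusion Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Diffusion models can edit an image by moving its noisy version along a singular vector of the denoiser's Jacobian. Chen et al.\ justified this with a theorem on mixtures of low-rank Gaussians: (1) the Jacobian of the posterior mean has low rank, (2) the posterior mean is locally linear, and (3) the leading singular vectors recover the data subspaces in the limit of pure noise. In this work, we give a short, self-contained proof. After rescaling, the posterior is a unit Gaussian bump restricted to the data subspaces. Its support gives (1) and (3), and one estimate of its width gives (2). No softmax weights are differentiated and no matrix perturbation theory is used. The conclusions also improve: the subspaces are recovered exactly at every intermediate noise level, and the linearization error has an explicit quadratic bound for all noise levels and step sizes.
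\end{abstract}

\section{Introduction}

Diffusion models \cite{ddpm} generate images by repeatedly estimating a clean image from a noisy one. The ideal estimator is the posterior mean. Chen, Zhang, Guo, Lu, Wang, and Qu \cite{loco} observed that learned posterior mean predictors are nearly linear over long distances and have low-rank Jacobians. These properties underlie their editing method, LOCO Edit, and were later used for watermarking \cite{shallow}.

Their main theorem \cite[Theorem~1]{loco} explains the observations for mixtures of low-rank Gaussians. Its proof obtains a softmax formula for the posterior mean from the Tweedie and Woodbury identities, and expands the Jacobian into three matrix terms. Symmetry then comes from a separate lemma, linearity from five estimates, and subspace recovery from the Davis--Kahan theorem.

In this study, we work with the whole posterior distribution, which is easier to describe than its mean:
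\begin{center}
\textbf{\emph{Up to scaling, the posterior is a unit Gaussian bump, centered at the noisy image\\ and restricted to the union of the data subspaces.}}
\end{center}

\paragraph{Benefits of the Proof.} This description has three consequences.
\begin{itemize}[leftmargin=*]
\item \textbf{One argument for rank, symmetry, and subspace recovery.} The Jacobian is a covariance matrix, and its range is exactly the span of the data. There is no perturbation to estimate and no limit to take.
\item \textbf{One estimate for linearity.} The linearization error is controlled by a ratio of two explicit Gaussian integrals.
\item \textbf{Elementary tools.} We use Bayes' rule, the inequalities of Jensen and Minkowski, and Taylor's theorem. No lemma of \cite{loco} is assumed.
\end{itemize}
The link between derivatives of the posterior mean and posterior moments is known \cite{hn,dps,mm}, as is the use of Jensen's inequality to bound such moments \cite{jz,sg}. We prove the instances we need. Appendix~\ref{app:related} gives detailed credit and a comparison with the original proof.

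\paragraph{Notations.} We write $\|\cdot\|$ for the Euclidean norm, $\mathbb S^{d-1}$ for the unit sphere of $\R^d$, and $\mathrm{St}(d,r)$ for the $d\times r$ matrices with orthonormal columns. For a subspace $S$, $\vol_S$ is Lebesgue measure on $S$, and $\dist(\by,S)$ is the distance from $\by$ to $S$.

\section{Preliminaries on Diffusion Models}

\paragraph{Forward Process.} A clean image $\bx_0\in\R^d$ is corrupted into
\[
\bx_t=\sqrt{\alpha_t}\,\bx_0+\sqrt{1-\alpha_t}\,\beps,
\]
where $\beps\sim\mathcal N(\bm 0,\bm I_d)$ is independent of $\bx_0$. As usual, $\alpha_0=1$, $\alpha_1=0$, and $0<\alpha_t<1$ for $t\in(0,1)$. For a given $t\in(0,1]$ we abbreviate
\[
\sigma:=\sqrt{1-\alpha_t}\in(0,1],\qquad \gamma:=\sqrt{\alpha_t}/\sigma .
\]

\paragraph{Posterior Mean and Its Jacobian.} Let $\bm f_t(\bx):=\E[\bx_0\mid\bx_t=\bx]$, defined at every $\bx\in\R^d$ by Bayes' rule, and let $\bm J_t(\bx):=\nabla\bm f_t(\bx)$.

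\section{Establishing Local Linearity, Low-rankness, \& Subspace Recovery}
\label{sec:main}

In this section, we state the data model of \cite{loco}, describe its posterior, and present the theorem.

\begin{assumption}\label{as:data}
Let $\bm M_k\in\mathrm{St}(d,r_k)$ with $r_k\ge1$ for $k=1,\dots,K$, and let $\bm M_i^\top\bm M_j=\bm 0$ for $i\ne j$. The data distribution is $\frac1K\sum_{k=1}^K\mathcal N(\bm 0,\bm M_k\bm M_k^\top)$.
\end{assumption}

Put $S_k:=\range(\bm M_k)$, $\bm M:=[\bm M_1,\dots,\bm M_K]$, and $r:=\sum_k r_k$. The restricted Gaussian bump centered at $\by\in\R^d$ is the probability measure
\begin{equation}\label{eq:bump}
\mu_{\by}(d\bxi)\ \propto\ e^{-\|\bxi-\by\|^2/2}\,\nu(d\bxi),
\qquad\text{where}\quad
\nu:=\sum_{k=1}^K\Big(\frac{\sigma}{\sqrt{2\pi}}\Big)^{r_k}\vol_{S_k}.
\end{equation}
We write $\E_{\by}$ and $\Cov_{\by}$ for expectation and covariance under $\mu_{\by}$, and set $\bm m(\by):=\E_{\by}[\bxi]$.

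\begin{lemma}\label{lem:posterior}
Under Assumption~\ref{as:data}, the conditional law of $\bx_0/\sigma$ given $\bx_t=\bx$ is $\mu_{\gamma\bx}$. In particular, $\bm f_t(\bx)=\sigma\,\bm m(\gamma\bx)$.
\end{lemma}

Lemma~\ref{lem:posterior} reduces each claim below to a question about how the mean of the bump moves with its center.

\begin{thm}\label{thm:main}
Under Assumption~\ref{as:data}, the posterior mean has the following properties.
\begin{itemize}[leftmargin=*]
\item For all $t\in(0,1]$ and $\bx\in\R^d$, we have $\rank\bm J_t(\bx)\le r$, with equality if $t<1$.
\item Let $t\in(0,1]$ and $\bx_t=\sqrt{\alpha_t}\,\bx_0+\sqrt{1-\alpha_t}\,\beps$, where $\bx_0\in S_h$ for some $h$ and $\beps\in\R^d$. For all $\lambda\in\R$ and $\Delta\bx\in\mathbb S^{d-1}$,
\begin{equation}\label{eq:linear}
\big\|\bm f_t(\bx_t+\lambda\Delta\bx)-\bm f_t(\bx_t)-\lambda\bm J_t(\bx_t)\Delta\bx\big\|
\le 768\,\big(\sqrt r+\|\beps\|\big)^3\,\frac{\alpha_t}{1-\alpha_t}\,\lambda^2 .
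\end{equation}
\item For all $t\in(0,1]$ and $\bx\in\R^d$, the matrix $\bm J_t(\bx)$ is symmetric and positive semidefinite. If $t<1$ and $\bm U_{t,1}\in\mathrm{St}(d,r)$ consists of its $r$ leading left singular vectors, then
\begin{equation}\label{eq:subspace}
\big(\bm I_d-\bm U_{t,1}\bm U_{t,1}^\top\big)\bm M=\bm 0 .
\end{equation}
\end{itemize}
\end{thm}

Appendix~\ref{app:proofs} contains the complete proofs. Each property implies its counterpart in \cite[Theorem~1]{loco}:
\begin{itemize}[leftmargin=*]
\item \textbf{Low-rankness.} The original claim is the upper bound $r$.
\item \textbf{Linearity.} The original claim is an error of $\lambda\frac{\alpha_t}{1-\alpha_t}\mathcal O(\lambda)$ when $\|\bx_0\|$ and $\|\beps\|$ are bounded. Inequality~\eqref{eq:linear} gives this with one constant for all $t$ and $\lambda$, and needs no bound on $\|\bx_0\|$.
\item \textbf{Subspace recovery.} The original claim is that the Jacobian is symmetric and that the Frobenius norm of the left side of \eqref{eq:subspace} tends to zero as $t\to1$. Here that norm is zero throughout $(0,1)$.
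\end{itemize}

\section{Conclusion}

We derived the theorem behind LOCO Edit from the support and the width of a restricted Gaussian bump. Orthogonality of the subspaces is used only to know that their span has dimension $r$. Like the original theorem, the result concerns the exact posterior mean and does not address the approximation error of a trained network.

\appendix

\section{Discussion on Related Works}
\label{app:related}

\paragraph{Derivatives of the Posterior Mean.} The covariance formula for the Jacobian is the Hatsell--Nolte identity \cite{hn}. Higher derivatives are treated in \cite{dps}, and our Lemma~\ref{lem:deriv} is contained in \cite[Theorem~2]{mm}. That the covariance is nondegenerate along the affine hull of the support is a standard fact about exponential families \cite[Proposition~3.1]{wj}; for denoisers, see \cite{gri} and \cite[Appendix~A]{liu}. Our proofs of the first and third properties apply these known ideas to the model of \cite{loco}.

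\paragraph{Posterior Moments and Regularity.} Bounding posterior moments through an exponential moment and Jensen's inequality is a device from empirical Bayes theory \cite{jz,sg}. Related bounds for diffusion models appear in \cite[Lemma~1]{ly} and \cite[Section~3]{analytic}. Gao and Jiao \cite{gj} use holomorphic extension to bound Taylor errors of every order for arbitrary data, in a small neighborhood of a typical observation. Inequality~\eqref{eq:linear} is specific to the present model, but is deterministic and covers all step sizes. What we add is the combination of the moment device with Lemma~\ref{lem:posterior}, a form of the reversibility of the Ornstein--Uhlenbeck kernel. It handles all noise levels at once, and the factor $\alpha_t/(1-\alpha_t)=\gamma^2$ arises from scaling alone.

\paragraph{The Original Proof.} The argument in \cite[Appendix~F]{loco} is the only earlier proof of the full theorem that we know. Besides the method, two details differ. First, its final linearity estimate contains a term $\lambda\frac{\alpha_t}{1-\alpha_t}C_3C_4$ with $C_3,C_4$ independent of $\lambda$. As written, it is therefore of first order as $\lambda\to0$, whereas \eqref{eq:linear} has the stated second order. Second, the softmax weights in \cite[Lemma~1]{loco} omit factors $\sigma^{r_k}$, which cancel when the $r_k$ are equal; the general weights appear in \cite{wang}. We treat the true posterior for arbitrary $r_k$. The formula as printed corresponds to replacing $\sigma$ by $1$ in the definition of $\nu$, and our proof of Theorem~\ref{thm:main} applies to it as well.

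\section{Proofs in Section~\ref{sec:main}}
\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:posterior}}

\begin{proof}
The prior law of $\bxi=\bx_0/\sigma$ is $K^{-1}e^{-\sigma^2\|\bxi\|^2/2}\,\nu(d\bxi)$, and $\bx_t/\sigma=\sqrt{\alpha_t}\,\bxi+\beps$. By Bayes' rule and $\sigma^2+\alpha_t=1$, the posterior density with respect to $\nu$ is proportional, as a function of $\bxi$, to
\[
\exp\Big(-\tfrac12\sigma^2\|\bxi\|^2-\tfrac12\big\|\bx/\sigma-\sqrt{\alpha_t}\,\bxi\big\|^2\Big)
\ \propto\ \exp\Big(-\tfrac12\|\bxi-\gamma\bx\|^2\Big).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Inside an expectation, $\cxi$ denotes $\bxi$ minus its mean under the same measure.

\begin{lemma}\label{lem:deriv}
The map $\bm m$ is smooth, and for all $\by,\bv\in\R^d$,
\[
\nabla\bm m(\by)=\Cov_{\by}(\bxi),\qquad
\partial_{\bv}^2\,\bm m(\by)=\E_{\by}\big[\cxi\,\langle\bv,\cxi\rangle^2\big].
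\]
\end{lemma}

\begin{proof}
Gaussian decay lets us differentiate under the integral any number of times. For a polynomial $\varphi$, the quotient rule applied to \eqref{eq:bump} gives $\partial_{\bv}\E_{\by}[\varphi(\bxi)]=\E_{\by}[\varphi(\bxi)\langle\bv,\cxi\rangle]$. Thus $\partial_{\bv}\bm m(\by)=\E_{\by}[\cxi\langle\bv,\cxi\rangle]$, which is the first formula. Applying the rule again gives the second, since the terms that come from differentiating the mean inside $\cxi$ vanish by $\E_{\by}[\cxi]=\bm 0$.
\end{proof}

\begin{lemma}\label{lem:width}
If $A\ge\sqrt r+\dist(\by,S_h)$ for some $h$, then
\[
\sigma\,\E_{\by}\|\bxi-\by\|^j\le 3\,(2A)^j\qquad\text{for } j=1,2,3 .
\]
\end{lemma}

\begin{proof}
Let $\delta_k:=\dist(\by,S_k)$. Integrating over each subspace gives, for $\tau>0$,
\[
Z(\tau):=\int e^{-\|\bxi-\by\|^2/(2\tau^2)}\,\nu(d\bxi)=\sum_{k=1}^K(\sigma\tau)^{r_k}\,e^{-\delta_k^2/(2\tau^2)} .
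\]
We have $Z(\sqrt2)\le K2^{r/2}\le e^r$, because $K\le r\le e^{r/2}$. The $h$-th term alone gives $Z(1)\ge\sigma^re^{-\delta_h^2/2}$. Since $A^2\ge r+\delta_h^2\ge1$, Jensen's inequality yields
\[
\E_{\by}\,e^{\|\bxi-\by\|^2/(4A^2)}
\le\Big(\E_{\by}\,e^{\|\bxi-\by\|^2/4}\Big)^{1/A^2}
=\bigg(\frac{Z(\sqrt2)}{Z(1)}\bigg)^{1/A^2}
\le\bigg(\frac{e^{\,r+\delta_h^2/2}}{\sigma^{r}}\bigg)^{1/A^2}
\le\frac e\sigma .
\]
To conclude, take $u=\|\bxi-\by\|/(2A)$ in the inequality $u^j\le1+u^2+u^4/2\le e^{u^2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
At $t=1$ we have $\gamma=0$, so $\bm f_1$ is constant and all claims made for this case are immediate. Fix $t\in(0,1)$.

\medskip\noindent\textbf{We begin with the rank.}
By Lemmas~\ref{lem:posterior} and~\ref{lem:deriv}, $\bm J_t(\bx)=\sqrt{\alpha_t}\,\Cov_{\gamma\bx}(\bxi)$, which is symmetric and positive semidefinite. A vector $\bv$ is in its kernel exactly when $\langle\bv,\bxi\rangle$ has variance zero, that is, when $\langle\bv,\cdot\rangle$ is constant on the support $S_1\cup\dots\cup S_K$ of $\mu_{\gamma\bx}$. The support contains $\bm 0$, so this means $\bm M^\top\bv=\bm 0$. Taking orthogonal complements,
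\begin{equation}\label{eq:range}
\range(\bm J_t(\bx))=\range(\bm M),
\end{equation}
and the rank is $r$.

\medskip\noindent\textbf{Next, we bound the linearization error.}
For $s\in\R$, set
\[
\by_s:=\gamma\bx_t+s\Delta\bx,\qquad
\bm g(s):=\sigma\big(\bm m(\by_s)-\by_s\big),\qquad
R(s):=\|\bm g(s)-\bm g(0)-s\bm g'(0)\| .
\]
The affine term $\sigma\by_s$ does not affect $R$, so by Lemma~\ref{lem:posterior} the left side of \eqref{eq:linear} is $R(\gamma\lambda)$. With $L:=\sqrt r+\|\beps\|\ge1$, it suffices to show that $R(s)\le768L^3s^2$.

Since $\by_s=\gamma\sqrt{\alpha_t}\,\bx_0+\sqrt{\alpha_t}\,\beps+s\Delta\bx$ and $\bx_0\in S_h$, Lemma~\ref{lem:width} applies at $\by_s$ with $A=L+|s|$. Centering a random vector does not increase its $L^2$ norm, and at most doubles its $L^3$ norm by Minkowski's inequality. Together with Lemma~\ref{lem:deriv}, this gives
\begin{align*}
\|\bm g(s)\|&\le\sigma\,\E_{\by_s}\|\bxi-\by_s\|\le6(L+|s|),\\
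\|\bm g'(0)\|&\le\sigma\,\E_{\by_0}\|\bxi-\by_0\|^2+\sigma\le13L^2,\\
\|\bm g''(s)\|&\le8\sigma\,\E_{\by_s}\|\bxi-\by_s\|^3\le192(L+|s|)^3 .
\end{align*}
If $|s|\le1$, Taylor's theorem gives $R(s)\le\frac12\cdot192\,(2L)^3s^2=768L^3s^2$. If $|s|\ge1$, the triangle inequality gives $R(s)\le6(L+|s|)+6L+13L^2|s|\le31L^3s^2$. This proves \eqref{eq:linear}.

\medskip\noindent\textbf{Last, we identify the singular vectors.}
The $r$ leading left singular vectors of a matrix of rank $r$ form an orthonormal basis of its range. By \eqref{eq:range}, $\bm U_{t,1}\bm U_{t,1}^\top$ is therefore the orthogonal projection onto $\range(\bm M)$, which proves \eqref{eq:subspace}.
\end{proof}

\end{document}
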